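# The Cost of Prompting Deep Layers: SGD Lower Bounds for Activation Prompts in a Simplified Vision Transformer

Claude

*Autonomous unpublished manuscript*

## Abstract

An activation prompt (AP) adapts a frozen network by adding a trainable vector to each of the $P$ tokens at one layer. For a simplified two-layer vision transformer (ViT), Zhang et al. (2026) state that $O(P)$ samples suffice at the first layer and $O(P^2\log P)$ at the second. We prove lower bounds in the noiseless version of their model, extended to any fixed depth. They apply to SGD with constant step size and batch size, started from a small random prompt shared by all tokens.

Let $\kappa/P$ be the hinge margin and $\beta$ the attention scale. If $\kappa>e^{-\beta}$, reaching zero hinge risk at layer $\ell\ge2$ takes $\Omega(3^\ell P^2\log P)$ samples. If $\kappa<1$ and the step size is small, the first layer takes $\Theta(P)$. The layer preference is therefore real for $e^{-\beta}<\kappa<1$.

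Deep prompts need not be large, however. For $1\le\kappa\le P/2$, the smallest zero-risk deep prompt has per-token norm $\Theta(\kappa^{1/(2D)})$, where $D$ layers act on the prompt. SGD is slow because it must break the symmetry between tokens.

## 1 Introduction

Visual prompting adapts a frozen model by learning an input perturbation (Bahng et al., 2022) or extra tokens (Jia et al., 2022). Zhang et al. (2026) move the additive perturbation to an intermediate layer and find experimentally that ViTs prefer shallow prompts. Their Theorem 1 supports this finding with two sufficient sample sizes, of order $P$ and $P^2\log P$. Sufficient conditions alone cannot show that one layer is harder than another. This leaves a question.

> **(Q)** *Can the deep-layer bound be improved for SGD, and if not, what prevents it?*

The **closest work** is that of Zhang et al., from whom we take the model. Our analysis differs in three ways. *First*, it bounds the training time from below. *Second*, it covers every fixed depth and locates the margins at which the behavior changes. *Third*, it identifies a different obstruction. They attribute the delay to the norm of the deep prompt, whereas we show that constant norm per token is enough at their margin.

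Our **contributions** are as follows.

- For constant-step SGD in the model of Section 3, we prove an $\Omega(3^\ell P^2\log P)$ lower bound when $\ell\ge2$ and $\kappa>e^{-\beta}$. At $\ell=2$ this has the order of their stated upper bound, including the logarithm. For small steps, we also find the margin threshold for linear sample complexity at each layer (Section 4).
- In the same model, we determine the order of the smallest zero-risk deep prompt for $1\le\kappa\le P/2$. This result does not depend on the training algorithm (Section 5).
- We show that symmetry also breaks slowly with arbitrary smooth frozen blocks, provided the input tokens have collapsed near one vector, the prompt stays bounded, and the output gradient stays away from zero (Section 5).

## 2 Related Work

**Theory of prompting.** Oymak et al. (2023) analyze prompt training in one attention layer, and Petrov et al. (2024) prove expressive limits of prefix tuning. Ding et al. (2026) compare one shared additive vector with separate vectors for groups of tokens. We know of no earlier lower bound on AP training time as a function of the prompted layer.

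**Collapse and sensitivity of attention.** Dong et al. (2021) show that attention without skip connections contracts token differences cubically. Our Lemma 1 is an explicit instance of their phenomenon. Imaizumi et al. (2026) show that positional encodings and prefixes can counteract collapse in a mean-field model. Kim et al. (2021) and Castin et al. (2024) show that widely spread tokens give attention a large derivative. The construction in Theorem 2 uses that mechanism at several consecutive layers.

**SGD near symmetric states.** Symmetric plateaus go back to Saad and Solla (1995), and logarithmic escape factors appear in Ben Arous et al. (2021). Chen et al. (2023) control the distance to an invariant subspace with a supermartingale, in a smooth diffusion model. We use the same device for discrete, nonsmooth dynamics of growing dimension. Removing fast motion by a change of variables is also standard; see Li et al. (2022). Our upper bound ends with the perceptron argument of Novikoff (1962).

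## 3 Activation Prompts: Setup and Token Collapse

**Data assumption.** The patterns $v_1,\dots,v_4\in\mathbb R^4$ are unit vectors. They are orthogonal, except that $\langle v_3,v_4\rangle=\zeta\in(-1,0)$. An example is a uniformly random triple
$$(y,b,J)\in\{\pm1\}\times\{3,4\}\times[P].$$
Put $c=1$ if $y=1$ and $c=2$ otherwise. Token $J$ is the discriminative pattern $v_c$, and every other token is the background $v_b$.

**Pretrained model assumption.** For $\beta>0$, attention maps tokens $u_1,\dots,u_P$ to
$$o_k=\sum_jp_{kj}u_j,\qquad p_{kj}=\frac{e^{\beta\langle u_k,u_j\rangle}}{\sum_i e^{\beta\langle u_k,u_i\rangle}}.$$
Layer 1 outputs $\mathrm{ReLU}(V^\top o_k)$, where $V=[v_1,\dots,v_4]$. Layers $2,\dots,L$ output $\mathrm{ReLU}(o_k)$, where $L\ge2$. The prediction $f$ is the inner product of the mean final token with $s=(1,-1,1,-1)$.

**Training.** A prompt $\delta=(\delta_1,\dots,\delta_P)$ is added to the input of layer $\ell$. It is *shared* if all the $\delta_j$ are equal. Its risk is
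$$\mathcal R(\delta)=\mathbb E\,(\kappa/P-yf)^+.$$
SGD uses step size $\eta$ and fresh independent batches of size $B$. The ReLUs after layer $\ell$ receive nonnegative inputs, so we omit them. At the remaining kinks, any slope in $[0,1]$ may be used.

The zero prompt sits on several kinks, so we start from a small random shared prompt $\delta_j^0=m^0$. Its first two coordinates are uniform on $[0,1/P]$ and its last two are uniform on $[-1/P,0]$, all independently. At layer 1, the coordinates are the numbers $\langle v_i,m^0\rangle$. Let $N_\ell$ be the number of samples used before the risk first equals zero.

**Remark on the model of Zhang et al.** For $L=2$ this is their model with zero noise and $\beta=\beta_1^2=\beta_2^2$. As in their calculations, each image has one background, and identical neurons are merged. Their permutation of token positions acts on both keys and values, so it cancels. With these conventions their output is $f/4$ and their loss corresponds to $\kappa=4$. The final inequalities in their proofs correspond to $\kappa=1$. Our deep-layer lower bound covers both values.

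**Lemma 1.** *Let $\ell\ge2$ and $d=e_c-e_b$. Before prompting, the background tokens entering layer $\ell$ equal $e_b+\lambda_\ell d$, and token $J$ equals $e_b+(\lambda_\ell+\Delta_\ell)d$. Here*
$$\lambda_\ell=e^{-\beta}/P+O(P^{-2}),\qquad \epsilon_\ell:=\Delta_\ell/\sqrt P=\Theta\big(P^{-3^{\ell-1}/2}\big).$$

Thus every token retains a label signal of order $1/P$, while the differences between tokens shrink rapidly.

## 4 Theoretical Analyses of the Layer Effect

Put $\omega_1=1$, and $\omega_\ell=e^{-\beta}$ for $\ell\ge2$.

**Theorem 1.** *Fix $L,\beta,\zeta,B$ and $\kappa,\eta>0$, and let $P\to\infty$.*

*(i) Suppose $\ell\ge2$ and $\kappa>e^{-\beta}$. There is $c_0>0$, depending only on $\beta,\kappa,\eta$, such that with probability $1-o(1)$,*
$$\mathcal R(\delta^t)\ge\frac{\kappa-e^{-\beta}-o(1)}{P}\qquad\text{for all }t\le c_0\,3^\ell P^2\log P.$$

*(ii) Suppose $\kappa<\omega_\ell$ and $\eta<\min\{e^{-\beta},(\omega_\ell-\kappa)/2\}$. For every $\gamma>0$ there is $K$ such that $P/K\le N_\ell\le KP$ with probability at least $1-\gamma$, for large $P$.*

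*(iii) If $\kappa>1$, then $N_1=\Omega(P\log P)$ with probability $1-o(1)$.*

For a sufficiently small constant step size, the sample counts are as follows.

| Margin | Layer 1 | Layer $\ell\ge2$ |
|---|---|---|
| $\kappa<e^{-\beta}$ | $\Theta(P)$ | $\Theta(P)$ |
| $e^{-\beta}<\kappa<1$ | $\Theta(P)$ | $\Omega(3^\ell P^2\log P)$ |
| $\kappa>1$ | $\Omega(P\log P)$ | $\Omega(3^\ell P^2\log P)$ |

The middle row establishes the layer preference. The last row shows that a linear first-layer bound needs a restriction on the margin: in our setting it fails at $\kappa=4$.

The proof is in Appendix A.3. The idea for part (i) is that SGD removes the background in $O(P)$ steps, after which a nearly shared prompt has margin at most about $e^{-\beta}/P$. To improve on this, its entries must separate. Their separation is seeded at scale $\epsilon_\ell$. One update can change it by a relative amount $1/P$, but these changes cancel, leaving a growth rate of $O(P^{-2})$. Escape therefore takes $\Omega(P^2\log(1/\epsilon_\ell))$ steps.

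## 5 A Closer Look: Prompt Size and Architecture Effects

**Small deep prompts exist.** Let $R_\ell(\kappa)$ be the infimum of $\max_j|\delta_j|$ over zero-risk prompts at layer $\ell$.

**Theorem 2.** *Fix $L,\beta,\zeta$, and put $D=L-\ell+1$. The following hold for large $P$, uniformly over $1\le\kappa\le P/2$.*

*(i) For $\ell\ge2$, $R_\ell(\kappa)=\Theta(\kappa^{1/(2D)})$.*

*(ii) $R_1(\kappa)=O(1+\log\kappa)$, and a shared prompt attains this bound.*

*(iii) A shared zero-risk prompt at layer 2 must have per-token norm $\Omega(P\log P)$. At layers $\ell\ge3$, no shared prompt has zero risk.*

Summed over tokens, the bound in part (iii) has the order $P^2\log P$ that Zhang et al. consider necessary. Part (i) shows that this cost is specific to shared prompts, which are the prompts they relate to normalization tuning. At a constant margin, meaning $\kappa=\Theta(P)$, the required norm is at most logarithmic at layer 1 and is $\Theta(P^{1/(2D)})$ at deeper layers.

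**Other frozen blocks.** For a token array $U$, write
$$\|U\|^2=\frac1P\sum_j|u_j|^2,\qquad \|U\|_\infty=\max_j|u_j|,\qquad \operatorname{spr}U=\|U-\bar U\|,$$
where $\bar U$ repeats the mean token. We call $\operatorname{spr}U$ the spread of $U$.

Let $F$ consist of a fixed number of multi-head softmax attention layers, skip connections and smooth tokenwise maps, followed by mean pooling and a smooth head. This allows GELU and LayerNorm with a positive stabilizer. The weights are arbitrary, but depend on neither $P$ nor the token position. The prediction is $F(Z+\delta)$, where a fixed background vector may be absorbed into $F$.

**Theorem 3.** *Fix $F,K,\kappa$ and let $P$ be large. Suppose every input satisfies $\|Z\|_\infty\le K/P$ and $\operatorname{spr}Z\le\epsilon$. Run SGD on the hinge loss with margin $\kappa/P$ and step size $\eta\le1$, from a shared prompt, on any sequence of labeled batches. As long as all iterates satisfy $\|\delta\|_\infty\le K$ and $\|P\nabla F(\delta)\|\ge1/K$,*
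$$\operatorname{spr}\delta^t\le CP\epsilon\,e^{C\eta t/P^2},\qquad C=C(F,K,\kappa).$$
*Replacing $\delta^t$ by its mean changes the difference between any two predictions by at most $C\operatorname{spr}(\delta^t)/P$.*

For $\epsilon=O(P^{-3/2})$, this change is $o(1/P)$ throughout the first $P^2\log(1/\epsilon)/(4C\eta)$ steps, under the stated conditions. On the scale of the margin, AP then separates inputs as its mean does.

**Limitations and discussion.** Theorem 1 concerns hinge risk and the specified SGD algorithm. It is not an information-theoretic bound, and it does not cover other optimizers or initializations. We do not prove a matching SGD upper bound for part (i), and we neither use nor verify the upper bound of Zhang et al. The boundary cases $\kappa=\omega_\ell$ remain open. Theorem 3 assumes collapse, which skip connections in earlier layers may prevent.

## 6 Conclusion

For constant-step SGD in this model, the second-layer rate $P^2\log P$ cannot be lowered once $\kappa>e^{-\beta}$, and our lower bound triples with each additional layer. Small successful prompts exist at every depth. SGD is slow to find the deep ones because their entries must differ across tokens that have become almost identical.

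# Appendix

## A Theoretical details

### A.1 Derivatives of the model

Throughout, $P$ is large, and constants in $O(\cdot)$ may depend on all fixed parameters. We write $\alpha=\eta/P$, use $\operatorname{avg}$ for an average over tokens, and put
$$\phi(a)=\sum_i s_ia_i^+,\qquad S(g,u)=\beta(gu^\top+ug^\top).$$
Let $\chi\in[0,1]$ be the hinge slope of an example, which is *active* if $\chi>0$. With $G_j=P\nabla_{\delta_j}f$, SGD reads
$$\delta_j^{t+1}=\delta_j^t+\frac\alpha B\sum_{\rm batch}y\chi G_j.$$

The differential of one attention layer is
$$\dot o_k=\sum_jp_{kj}\big[\dot u_j+\beta(\langle\dot u_k,u_j\rangle+\langle u_k,\dot u_j\rangle)(u_j-o_k)\big].\tag{1}$$
Put $g_k=P\nabla_{o_k}f$ and $\Sigma_k=\sum_jp_{kj}(u_j-o_k)(u_j-o_k)^\top$. Taking the adjoint gives
$$P\nabla_{u_j}f=\sum_kp_{kj}\big[g_k+\beta\langle g_k,u_j-o_k\rangle u_k\big]+\beta\Sigma_jg_j.\tag{2}$$

Suppose the tokens $z_k$ leaving the prompted layer are bounded and have diameter $r$. Later layers take convex combinations, so their weights satisfy $Pp_{kj}=1+O(r)$. Backward induction in (2) gives
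$$P\nabla_{z_k}f=s+O(r).\tag{3}$$

**Lemma 2.** *Let the tokens entering a layer $\ell\ge2$, including any prompt, be $u_j=\bar u+h_j$. Suppose $\bar u=O(1)$, $\sum_jh_j=0$ and $|h_j|\le1$, and put $\rho^2=\operatorname{avg}|h_j|^2$. Then $f=\phi(\bar u)+O(\rho^2)$. If also $\rho^2=o(\min_i|\bar u_i|)$, then*
$$G_j=g+S(g,\bar u)h_j+O(|h_j|^2+\rho^2),\qquad g=\nabla\phi(\bar u).$$

**Proof.** Since $\sum_jh_j=0$, Taylor expansion gives
$$Pp_{kj}=1+\beta\langle u_k,h_j\rangle+O(|h_j|^2+\rho^2).$$
Hence $o_k=\bar u+O(\rho^2)$ and $\Sigma_k=O(\rho^2)$. Later layers take convex combinations of the $\mathrm{ReLU}(o_k)$, which proves the first claim. Under the extra hypothesis, every $o_k$ has the sign pattern of $\bar u$. Thus $g_k=g+O(\rho^2)$ by (3). Substitute into (2) and use $\operatorname{avg}u_k=\bar u$. ∎

### A.2 Proof of Lemma 1

In layer 1, background queries give token $J$ weight $1/(1+(P-1)e^\beta)$, and its own query gives it weight $e^\beta/(e^\beta+P-1)$. Since $\zeta<0$, a weight $w$ produces the output $e_b+wd$. This proves the case $\ell=2$.

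In layer $\ell\ge2$, a query $u$ gives token $J$ weight $\psi(\beta\Delta_\ell\langle u,d\rangle)$, where
$$\psi(r)=\frac{e^r}{P-1+e^r}.$$
The arguments for the two kinds of query are bounded and differ by $2\beta\Delta_\ell^2$. On bounded intervals, both $\psi$ and $\psi'$ are $\Theta(1/P)$. Therefore
$$\lambda_{\ell+1}=\lambda_\ell+O(\Delta_\ell/P),\qquad \Delta_{\ell+1}=\Theta(\Delta_\ell^3/P).$$
The second relation says $\epsilon_{\ell+1}=\Theta(\epsilon_\ell^3)$. Induction completes the proof. ∎

### A.3 Proof of Theorem 1

We compare SGD with a four-dimensional process. We state five lemmas about it, deduce the theorem, and then prove the lemmas.

**The reduced process.** For $\ell\ge2$, redefine $v_i=e_i$ and $\zeta=0$ within this subsection, and put $\lambda=\lambda_\ell+\Delta_\ell/P$. For $m\in\mathbb R^4$, write
$$m_i=\langle v_i,m\rangle,\quad x=m_1-m_2,\quad q_b=1+m_b,\quad m^*=-\frac{v_3+v_4}{1+\zeta}.$$
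For an example of type $(y,b)$, let $c'$ and $b'$ be the other class and background indices, and let $d=v_c-v_b$. Put
$$w=P^{-1}e^{\beta(m_c-q_b)}\quad(\ell=1),\qquad w=\lambda\quad(\ell\ge2).$$
Define $a=V^\top(m+v_b+wd)$. Its coordinates are
$$a_c=m_c+w,\quad a_{c'}=m_{c'},\quad a_b=q_b-w,\quad a_{b'}=m_{b'}+(1-w)\zeta.$$

Consider steps of the form
$$m^{t+1}=m^t+\frac\alpha B\sum_{\rm batch}y\chi\Gamma.$$
A step is *exact* if $\chi=\mathbf 1[y\phi(a)<\kappa/P]$ and $\Gamma=\sum_is_i\theta_iv_i$, with gates $\theta_i=\mathbf 1[a_i>0]$. It is *regular* if each example has $\chi,\theta_i\in[0,1]$ and the following hold:

- $\chi$ and each $\theta_i$ take their exact values whenever the corresponding threshold is at distance at least $P^{-3/2}$.
- $\Gamma=\sum_is_i\theta_iv_i+O(1/P)$.
- $|\langle\Gamma,v_{c'}\rangle|\le P^{-3/2}$ whenever $a_{c'}\le-P^{-3/2}$.

Exact steps are regular. Let $\bar\delta=\operatorname{avg}\delta_j$ and $\xi_j=\delta_j-\bar\delta$. For $\ell\ge2$, let $m^t$ take exact steps from $m^0$, using the batches of SGD. For $\ell=1$, let $m^t=\bar\delta^t$ until $\max_j|\xi_j|>P^{-0.9}$ or $|m^t|>|m^*|+1$, and continue with exact steps afterwards.

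**Lemma 3.** *For $\ell=1$, all steps are regular. There is $c_1\in(0,1)$ such that, with probability $1-o(1)$, the following holds for $t\le c_1P\log P$. As long as $|m^t|\le|m^*|+1$, we have $m^t=\bar\delta^t$, and $f=\phi(a)+O(P^{-1.8})$ on every example.*

**Lemma 4.** *For every $\gamma>0$ there are $K$ and $t_1=(4+o(1))/((1+\zeta)\alpha)$ such that the following hold with probability at least $1-\gamma$.*

*(a) For $t\le t_1$, the point $m^t$ is within $o(1)$ of the segment $[0,m^*]$, and type $(+,4)$ has $\phi(a)\le-P^{-1/2}$.*

*(b) For $t_1\le t\le P\log P$, we have $m^t=m^*+o(1)$.*

*(c) At least $P/2$ times in $[t_1,t_1+P)$ are good, meaning that $|m^t-m^*|\le1/4$ and $\max\{|x|,q_3,q_4\}\le K/P$.*

**Lemma 5.** *Under the hypotheses of Theorem 1(ii), on the event of Lemma 4, only $O(1)$ batches between the first good time in (c) and time $P\log P$ contain an example with $\chi=1$.*

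For $\ell\ge2$, let $\tau$ be the first time at which $q_3,q_4<\lambda$ and $|x|\le\kappa/P+3\alpha$. In the next two lemmas and their proofs, $C$ and $C_1$ depend only on $\beta,\kappa,\eta$.

**Lemma 6.** *For $t\ge\tau$, the values $\chi,\Gamma$ depend only on $m^t$ and $y$, and $|m^t-m^\tau|\le C/P$. If $\kappa>e^{-\beta}$, then $\tau\le(4/\eta+2)P$ with probability $1-o(1)$.*

Put $W_t=\epsilon_\ell^4+\operatorname{avg}|\xi_j^t|^4$. Let $\sigma$ be the first time at which $W_t>P^{-11/2}$, or $|m^t|>2$, or $t\ge P^2\log^2P$.

**Lemma 7.** *For $\ell\ge2$, the following hold with probability $1-o(1)$. Before time $\sigma$, every example has $f=\phi(a)+o(P^{-5/4})$ and has the same hinge slope in both processes. For all $t\le\sigma$,*
$$W_t\le2P^{1/8}\epsilon_\ell^4\exp\Big(C_1\Big[\frac{\min(t,\tau)}P+\frac t{P^2}\Big]\Big).\tag{4}$$

**Deduction of part (i).** Take $c_0=1/(30C_1)$ and $T=c_03^\ell P^2\log P$. Since $\gamma$ in Lemma 4 is arbitrary, Lemmas 4 and 6 show that, with probability $1-o(1)$, $\tau=O(P)$ and $|m^t|\le2$ at all times. If $\sigma\le T$, then (4) and Lemma 1 give
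$$W_\sigma=O\big(P^{1/8-(19/30)3^\ell}\big)=o(P^{-11/2}),$$
because $3^\ell\ge9$. This contradicts the definition of $\sigma$, so $\sigma>T$.

For fixed $(b,J)$, the two labels have values of $\phi(a)$ differing by at most $2\lambda$. Their losses therefore sum to at least $2\kappa/P-2\lambda-o(1/P)$. Averaging proves (i).

**Deduction of part (ii).** Lemmas 3, 4 and 7 justify the reduction over any horizon $O(P)$. Lemma 4(a) gives $N_\ell=\Omega(P)$. While the risk is positive, one of the $4P$ examples has positive loss. Each batch then contains an example with $\chi=1$ with conditional probability at least $1/(4P)$. For a large constant $K'$, having positive risk for $K'P$ further steps would produce more such batches than Lemma 5 allows, except with arbitrarily small probability.

**Deduction of part (iii).** The risk is positive up to $t_1$ by Lemma 4(a). From then until $c_1P\log P$, Lemma 4(b) gives $w=(1+o(1))/P$ for every type. By Lemma 3, the predictions for the two labels at fixed $(b,J)$ differ by at most $(2+o(1))/P$. Zero risk requires a difference of at least $2\kappa/P$. ∎

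#### A.3.1 Proof of Lemma 3

Put $r=\max_j|\xi_j|\le P^{-0.9}$ and $u=m+v_b$. The tokens are $u_j=u+\xi_j+\mathbf 1_{j=J}d$. For every $k$,
$$Pp_{kj}=1+O(r+1/P)\quad(j\ne J),\qquad Pp_{kJ}=e^{\beta\langle u_k,d\rangle}\big(1+O(r+1/P)\big).$$
Since $\sum_j\xi_j=0$, it follows that
$$o_k=u+p_{kJ}d+O(P^{-1.8}),\qquad \Sigma_k=p_{kJ}dd^\top+O(P^{-1.8}).$$
Thus $V^\top o_k=a+O(P^{-1.8})$ for $k\ne J$, and $V^\top o_J=a+O(1/P)$. Lemma 2, applied at layer 2, gives $f=\phi(a)+O(P^{-1.8})$.

Let $\theta_{ki}$ be the ReLU slopes. By (3), $g_k=\sum_i\theta_{ki}(s_i+O(1/P))v_i$. Averaging (2) over $j$ gives
$$\Gamma=\operatorname{avg}_k(g_k+\beta\Sigma_kg_k).$$
The first two regularity conditions hold with $\theta_i$ equal to the average of $\theta_{ki}$ over $k\ne J$. For the third, note that $d\perp v_{c'}$. Hence $\Sigma_kv_{c'}=O(P^{-1.8})$, and $a_{c'}\le-P^{-3/2}$ forces $\theta_{kc'}=0$ for every $k$, including $J$.

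Equation (2) also gives $G_j-\Gamma=O(r+1/P)$ for $j\ne J$, and $G_J=O(1)$. By Chernoff's bound, with probability $1-o(1)$ no position is chosen as $J$ more than $\log^2P$ times in the first $P\log P$ batches. On this event,
$$r_t\le O(1/P)\sum_{t'<t}r_{t'}+O(P^{-1}\log^2P).$$
Gronwall's inequality gives $r_t\le O(P^{-1}\log^2P)\,e^{O(t/P)}$. This is below $P^{-0.9}$ for $t\le c_1P\log P$, if $c_1$ is small. ∎

#### A.3.2 Proof of Lemma 4

Let $n_3^t$ and $n_4^t$ be $\alpha/B$ times the numbers of examples of types $(-,3)$ and $(+,4)$ in the first $t$ batches. By Kolmogorov's inequality there is $K_0\ge1$ such that, with probability at least $1-\gamma/2$,
$$|n_b^t-\alpha t/4|\le h:=K_0P^{-1/2}\qquad\text{for }b=3,4\text{ and all }t\le\frac4{(1+\zeta)\alpha}.$$
Set $t_1=\lfloor4(1-20h)/((1+\zeta)\alpha)\rfloor$.

We show by induction, up to $t_1$, that $\chi=1$ on these two types, $\chi=0$ on the others, $\theta_b=1$ and $\theta_{b'}=0$. Assuming this for earlier steps,
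$$q_b=1-n_b^t-\zeta n_{b'}^t+O(1/P)\ge17h.$$
While $m_1\ge1/P$, its increments equal those of $n_4-n_3$, up to $O(P^{-2})$ each. Looking back to its last visit below $1/P$ gives $m_1\le4h+O(1/P)$. While $m_1\le-P^{-3/2}$, a step lowers it by at most $O(P^{-2})$. The same arguments apply to $m_2$. In particular,
$$m_1,m_2\ge-O(1/P)\quad\text{over any horizon }O(P).\tag{5}$$

Also $a_{b'}<0$. For $\ell=1$ it is at most $\zeta+o(1)$, and for $\ell\ge2$ it starts negative and has not increased. Consequently $s_b\phi(a)\ge8h$. This closes the induction and proves (a). It also gives $|m^{t_1}-m^*|^2=O(1/P)$.

Now suppose $|m-m^*|\le1/2$. Then $\theta_{b'}=0$, and $a_i=\langle v_i,m-m^*\rangle+O(1/P)$ for $i\ne b'$. Thus $\langle\Gamma,m-m^*\rangle=\phi(a)+O(1/P)$. If $\widehat{\mathcal R}_t$ is the batch average of $(\kappa/P-y\phi(a))^+$, we obtain
$$|m^{t+1}-m^*|^2\le|m^t-m^*|^2-2\alpha\widehat{\mathcal R}_t+O(P^{-2}).\tag{6}$$
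Iterating proves (b).

Sum (6) over $[t_1,t_1+P)$ and take conditional expectations. The reduced risks $\mathbb E_{y,b}(\kappa/P-y\phi(a))^+$ have expected sum $O(1)$. By Markov's inequality, except with probability $\gamma/2$, at least half of them are $O(1/P)$.

By (5), $\phi(a)=x+s_bq_b^++O(1/P)$. A reduced risk of $O(1/P)$ therefore forces both $|x+q_3^+|$ and $|x-q_4^+|$ to be $O(1/P)$. Subtracting bounds $q_3^++q_4^+$, and then $|x|$. This proves (c). ∎

#### A.3.3 Proof of Lemma 5

Up to time $P\log P$, Lemma 4 gives $w\ge(e^{-\beta}-o(1))/P$. We claim that $m_1,m_2\ge-\alpha-o(1/P)$ throughout. Since $\eta<e^{-\beta}$, this implies $\theta_c=1$.

Indeed, $m_1$ enters the region $m_1\le-P^{-3/2}$ at a value at least $-\alpha-o(1/P)$. Inside it, positive examples have $\theta_1=1$ by induction and cannot lower $m_1$. By the third regularity condition, negative examples lower it by at most $\alpha P^{-3/2}\cdot P\log P=o(1/P)$ in total. The argument for $m_2$ is the same.

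After $t_1$ we have $w=(\omega_\ell+o(1))/P$ and $\theta_{b'}=0$. Consider the convex set
$$\mathcal C=\{m:\ m_1=m_2\ge0,\ \ q_3,q_4\le\omega_\ell/P\}.$$
At a good time, the distance from $m$ to $\mathcal C$ is $O(1/P)$. Let $m^\circ$ be the projection of the current point $m$, and put $a^\circ=a+V^\top(m^\circ-m)$.

In the background plane, projection subtracts a nonnegative combination of those $v_b$ whose constraints are tight. Since $\zeta\le0$,
$$\min(q_b,\omega_\ell/P)\le q_b^\circ\le\omega_\ell/P.$$
Hence $a_b^\circ=o(1/P)$ whenever $\theta_b>0$. Writing $M=m_1^\circ=m_2^\circ\ge0$, we get
$$y\sum_is_i\theta_ia_i^\circ=M+w-\theta_{c'}M+o(1/P)\ge(\omega_\ell-o(1))/P.$$
An active example has $y\sum_is_i\theta_ia_i\le(\kappa+o(1))/P$. It therefore satisfies
$$y\langle\Gamma,m^\circ-m\rangle\ge(\omega_\ell-\kappa-o(1))/P\ge2\alpha,\qquad |\Gamma|^2\le3+o(1).$$

If $\bar\chi$ is the batch average of $\chi$, the squared distance to $\mathcal C$ decreases by at least $(1-o(1))\alpha^2\bar\chi$. It starts at $O(P^{-2})$, so only $O(1)$ batches can have $\bar\chi\ge1/B$. ∎

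#### A.3.4 Proof of Lemma 6

An exact step can lower $m_1$ or $m_2$ only when that coordinate is positive. Thus $m_1,m_2\ge-\alpha$ at all times.

At time $\tau$, both background gates are closed for every example. The coordinates $m_3,m_4$ never move again, and $\chi,\Gamma$ no longer depend on $b$.

Afterwards, $x$ can increase only if a positive example is active. This requires $m_1^+-m_2^+<\kappa/P$, hence $x<\kappa/P+\alpha$. One step changes $x$ by at most $2\alpha$. By symmetry, the bound $|x|\le\kappa/P+3\alpha$ persists.

The sum $m_1+m_2$ is unchanged by a step that starts with both coordinates positive. Every other step starts and ends with $|m_1|,|m_2|\le\kappa/P+5\alpha$. Between $\tau$ and $t$, the sum therefore either stays constant or has absolute value at most $C/P$ at both ends. This proves $|m^t-m^\tau|\le C/P$.

Now let $\kappa>e^{-\beta}$, so that $\kappa/P>\lambda$. From any good time, we construct a bounded sequence of batches that reaches $\tau$. Each batch contains only one type.

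If type $(-,3)$ is active, use it. This lowers $q_3$ by $\alpha$ while $q_3>\lambda$, and lowers $x$ by at most $2\alpha$. If it is inactive, then
$$(m_2+\lambda)^+\ge m_1^++\kappa/P,$$
so $m_2>m_1^+$ and $x<0$. Type $(+,4)$ is then active, and using it raises $x$ by at least $\alpha$. After $O(1)$ batches we have $q_3<\lambda$, since equality has probability zero.

The symmetric procedure gives $q_4<\lambda$, and neither type raises a background coordinate. Finally, if $x>\kappa/P+3\alpha$, batches of type $(-,3)$ lower it by between $\alpha$ and $2\alpha$ each. Negative $x$ is treated symmetrically.

Thus there is a constant $n$ such that, from any good time, $\tau$ is reached within $n$ steps with conditional probability at least $4^{-Bn}$. Lemma 4(c) supplies $\Omega(P)$ good times spaced at least $n$ apart. The probability that this many attempts all fail is $o(1)$. Since $\gamma$ is arbitrary, the bound on $\tau$ follows. ∎

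#### A.3.5 Proof of Lemma 7

**Avoiding the kinks.** The exact process stays on the lattice $m^0+(\alpha/B)\mathbb Z^4$. At every point, each quantity $a_i$ or $y\phi(a)-\kappa/P$ equals one of a bounded number of affine functions of $m$. Their coefficient vectors lie in $\{0,\pm1\}^4$.

If the coefficient vector is zero, the function equals $-\kappa/P$. Otherwise its value modulo $\alpha/B$ is constant on the lattice. Its value at $m^0$ has density at most $P$ and lies in an interval of length at most $4/P$. Hence, with probability $1-O(P^{-1/4})$, all these quantities have absolute value at least $P^{-5/4}$ on the entire lattice. We condition on this event, which depends only on $m^0$.

**Comparing the processes.** In Lemma 2, we have $\bar u=a+\bar\delta^t-m^t$ and $h_j=\xi_j+\nu_j$, where
$$\nu_j=\Delta_\ell(\mathbf 1_{j=J}-1/P)\,d.$$
Before $\sigma$,
$$\max_j|\xi_j|\le(PW_t)^{1/4}\le P^{-9/8},\qquad \rho^2\le6W_t^{1/2}\le6P^{-11/4}.$$
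As long as $|\bar\delta^t-m^t|=o(P^{-5/4})$, Lemma 2 shows that the gates and hinge slopes of the two processes agree. It also gives $\operatorname{avg}G_j=\Gamma+O(\rho^2)$. Induction now yields
$$|\bar\delta^t-m^t|=O(t\alpha P^{-11/4})=O(P^{-7/4}\log^2P).$$
This proves the first assertion. In particular, $\chi$, $\Gamma$ and $\bar u$ do not depend on $J$.

**Bounding one step.** Expectations below are conditional on the past. Put $r_j=|\xi_j|+W_t^{1/4}=o(1/P)$. The increment of $\xi_j$ is
$$I_j=\frac\alpha B\sum_{\rm batch}y\chi\big[S(\Gamma,\bar u)(\xi_j+\nu_j)+E_j\big],\qquad E_j=O(r_j^2+|\nu_j|^2).$$
Uniformity of $J$ gives
$$\mathbb E[\nu_j\mid y,b]=0,\qquad \mathbb E|\nu_j|^2\le2\epsilon_\ell^2,\qquad \mathbb E|\nu_j|^4\le4P\epsilon_\ell^4.$$
For large $P$, we therefore have $|E_j|\le r_j+|\nu_j|$ and $\mathbb E|E_j|\le r_j/P$. These bounds remove the dependence of the constants on $L$. By Jensen's inequality,
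$$\mathbb E|I_j|^2\le Cr_j^2/P^2,\qquad \mathbb E|I_j|^4\le Cr_j^4/P^3.\tag{7}$$

**Cancellation after $\tau$.** Let $\mu=m^\tau+(e_3+e_4)/2$. Put $M_t=S(m^t-m^\tau,\mu)$ for $t\ge\tau$, and $M_t=0$ earlier. By Lemma 6, the operator norm of $M_t$ is at most $C/P$. The corrected deviation $\tilde\xi_j=\xi_j-M_t\xi_j$ has increment
$$\tilde I_j=I_j-(M_{t+1}-M_t)\xi_j-M_{t+1}I_j.$$
This increment also satisfies (7), and so $|\mathbb E\tilde I_j|\le Cr_j/P$ at all times.

For $t\ge\tau$ there is a better bound. By bilinearity of $S$,
$$M_{t+1}-M_t=\frac\alpha B\sum_{\rm batch}y\chi S(\Gamma,\mu).$$
The term involving $\nu_j$ has mean zero. Thus
$$\mathbb E\tilde I_j=\alpha\,\mathbb E\big[y\chi S(\Gamma,\bar u-\mu)\big]\xi_j+\alpha\,\mathbb E[y\chi E_j]-\mathbb E[M_{t+1}I_j].$$
The last two terms have norm at most $Cr_j/P^2$. In the first, $\bar u-\mu$ is within $C/P$ of $s_b(e_3-e_4)/2$. By Lemma 6, $y\chi\Gamma$ is independent of $b$, and $\mathbb Es_b=0$. Hence
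$$|\mathbb E\tilde I_j|\le Cr_j/P^2\qquad(t\ge\tau).\tag{8}$$

**The supermartingale.** The quantity $\tilde W_t=\epsilon_\ell^4+\operatorname{avg}|\tilde\xi_j|^4$ is within a factor 2 of $W_t$. Apply
$$|u+v|^4\le|u|^4+4|u|^2\langle u,v\rangle+8|u|^2|v|^2+3|v|^4$$
with $u=\tilde\xi_j$ and $v=\tilde I_j$. Using (7), (8) and $\operatorname{avg}r_j^4\le16W_t$, we obtain, for $t<\sigma$,
$$\mathbb E\tilde W_{t+1}\le\begin{cases}(1+C_1/P)\,\tilde W_t,&t<\tau,\\ (1+C_1/P^2)\,\tilde W_t,&t\ge\tau.\end{cases}$$
Thus $\tilde W_t\exp(-C_1[\min(t,\tau)/P+t/P^2])$, stopped at $\sigma$, is a nonnegative supermartingale starting at $\epsilon_\ell^4$. By the maximal inequality, it ever exceeds $P^{1/8}\epsilon_\ell^4$ with probability at most $P^{-1/8}$. This proves (4). ∎

### A.4 Proof of Theorem 2

**Lower bound in (i).** If all tokens have norm at most $Q$, equation (1) gives
$$|\dot o_k|\le(1+2\beta Q^2)\Big(|\dot u_k|+\sum_jp_{kj}|\dot u_j|\Big).\tag{9}$$
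A prompt with $\max_j|\delta_j|=R$ keeps all subsequent tokens in the ball of radius $R+1$. By Lemma 1, changing the label moves each input token by $O(1/P)$. Zero risk therefore requires $2\kappa/P\le O((1+R)^{2D}/P)$.

It also requires $R\ge1/8$. Otherwise, for $b=3$, all tokens stay within $1/8+o(1)$ of $e_3$, and both labels receive positive predictions. Together these bounds give $R=\Omega(\kappa^{1/(2D)})$.

**Construction for (i).** Let $R=K\kappa^{1/(2D)}$, where $K$ is a large constant. Then $R^{2D-1}/P=o(1)$. Assign $\sigma_j=1$ to $\lfloor P/3\rfloor$ positions, $\sigma_j=-1$ to equally many, and $\sigma_j=0$ to the rest. Set
$$\delta_j=\big(R(2+\sigma_j),\ R(2-\sigma_j),\ -2,\ -2\big).$$
The next ReLU removes coordinates 3 and 4, while coordinates 1 and 2 stay positive.

First replace token $J$ at the input of layer $\ell$ by a background token, before prompting. By symmetry, take $y=1$. At every stage the tokens have the form $u^0+x_j(e_1-e_2)$, with $u^0\perp e_1-e_2$. Attention acts on the scalars $x_j$ with logits $2\beta x_kx_j$. At the end, $f=2\operatorname{avg}x_j$.

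The scalars take three values $\mu+A$, $x$, $\mu-A$, with frequencies $\pi,\pi_0,\pi$, each tending to $1/3$. Initially $A=R$ and $\mu=x=\lambda_\ell/2$. We claim that if $R/2\le A\le R$ and $|\mu|\le x\le1/R$, one layer gives
$$x'=\Theta(R^2x),\qquad |\mu'|\le2x,\qquad A-1\le A'\le A,\tag{10}$$
with constants independent of $K$.

With $\vartheta=2\beta x$, the middle value becomes
$$x'=\mu+\frac{2\pi A\sinh(\vartheta A)+\pi_0(x-\mu)e^{\vartheta(x-\mu)}}{2\pi\cosh(\vartheta A)+\pi_0e^{\vartheta(x-\mu)}}.$$
Since $\vartheta A\le2\beta$, this is $\Theta(R^2x)+O(x)=\Theta(R^2x)$.

An outer query favors its own group by a logit gap of at least $\beta R^2/4$. The new outer values are therefore $\mu\pm A+E_\pm$, where $E_\pm$ and their first derivatives in $(\mu,x)$ are $O(R^2e^{-\beta R^2/4})$. By symmetry, $E_++E_-=0$ at $\mu=x=0$. The mean value theorem gives $|\mu'|\le2x$. The bounds on $A'$ follow from the bound on $E_\pm$ and convexity. This proves (10).

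Because $R$ is large and $R^{2D-1}/P=o(1)$, we may apply (10) at all $D$ layers. At the end, $x=\Theta(R^{2D}/P)$ and $|\mu|=O(x/R^2)$. Hence $yf=\Omega(R^{2D}/P)$.

Now restore token $J$ along a line segment. By (9), the tokens entering any of the $D$ layers move by $O(R^{2D-2}/P)$, so all logits move by $o(1)$. Before the move, every token has at least $\lfloor P/3\rfloor$ identical copies. Thus $p_{kj}=O(1/P)$ along the whole segment.

Equation (9) now shows that $\operatorname{avg}|\dot u_j|$ grows by a factor $O(R^2)$ per layer. It starts at $O(\Delta_\ell/P)=O(P^{-2})$, so $f$ changes by $O(R^{2D}/P^2)$. For large $K$, every example therefore has $yf\ge\kappa/P$.

**Proof of (ii).** Use the shared prompt
$$M(v_1+v_2)-\frac{2(v_3+v_4)}{1+\zeta},\qquad M=\beta^{-1}\log(2\kappa).$$
Every query favors token $J$ by a logit gap of at least $\beta M$. It gives that token a weight $w\ge2\kappa/(P-1+2\kappa)\ge\kappa/P$. Its output from layer 1 is $M(e_1+e_2)+we_c$. Later layers take convex combinations, so $yf\ge\kappa/P$.

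**Proof of (iii).** Let $m$ be the shared prompt and $z=e_b+\lambda_\ell d$. Every attention output at layer $\ell$ equals $z+m+p_{kJ}\Delta_\ell d$. Therefore
$$f=\phi(z+m)+O\big(\Delta_\ell\max_kp_{kJ}\big).$$
For $\ell\ge3$, the error is $O(P^{-4})$ for every $m$. For $\ell=2$, we have $p_{kJ}\le e^{O((1+|m|)/P)}/(P-1)$. The error is then $o(1/P)$ whenever $|m|$ is at most a sufficiently small constant times $P\log P$.

In either case, the two labels receive predictions differing by at most $(2e^{-\beta}+o(1))/P<2\kappa/P$. The risk is positive. ∎

### A.5 Proof of Theorem 3

**Uniform derivative bounds.** Put $G=P\nabla F$. On sets bounded in $\|\cdot\|_\infty$, we have, uniformly in $P$,
$$|F|+\|G\|_\infty\le C,\qquad \|DG[Y]\|\le C\|Y\|,\qquad \|D^2G[Y,Y']\|\le C\|Y\|\,\|Y'\|_\infty.$$
To see this, write attention as a ratio of two averages, whose denominator is bounded below. The forward and backward passes are then compositions of three kinds of operation: smooth entrywise maps, copying along a token index, and averaging over a token index. Each has bounded first derivative in both norms and satisfies the stated second-derivative bound. The chain rule preserves these properties.

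By permutation symmetry, $G$ maps shared arrays to shared arrays, and so does $DG(\bar U)$. Comparing $DG(U)$ with $DG(\bar U)$ and integrating gives
$$\operatorname{spr}G(U)\le C\operatorname{spr}U,$$
$$\operatorname{spr}\big(G(U+Y)-G(U)\big)\le C\big(\operatorname{spr}Y+\|Y\|_\infty\operatorname{spr}U\big).\tag{11}$$

**One step.** Write $F_t=F(\delta^t)$, $G_t=G(\delta^t)$ and $\rho_t=\operatorname{spr}\delta^t$. Let $\bar\chi$ be the batch average of $\chi$, and put $k_t=(\alpha/B)\sum y\chi$. Then
$$\delta^{t+1}-\delta^t=k_tG_t+H_t,$$
where $\|H_t\|\le C\alpha\bar\chi/P$ and $\operatorname{spr}H_t\le C\alpha\bar\chi(\epsilon+\rho_t/P)$. Taylor's theorem gives
$$F_{t+1}-F_t=k_t\|G_t\|^2+O(\alpha\bar\chi/P).\tag{12}$$

**The initial phase.** Every prediction is within $C/P$ of $F_t$. Choose a large constant $C_2$. If $|F_t|>C_2/P$, all active labels have the sign opposite to $F_t$. Then $|k_t|=\alpha\bar\chi$, and (12) shows that $|F_t|$ decreases by at least $|k_t|/(2K^2)$.

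Up to the first time at which $|F_t|\le C_2/P$, we thus have $\sum|k_t|\le C$. In this phase $\rho_{t+1}+\epsilon\le(1+C|k_t|)(\rho_t+\epsilon)$, so $\rho_t\le C\epsilon$. From then on, $|F_t|\le C/P$, because a step changes $F_t$ by $O(1/P)$ and cannot increase $|F_t|$ when it exceeds $C_2/P$.

**The remaining steps.** Put $A_t=F_t/\|G_t\|^2=O(1/P)$. By (12), $A_{t+1}-A_t=k_t+O(\alpha/P)$. The array $\tilde\delta^t=\delta^t-A_tG_t$ has spread within a factor 2 of $\rho_t$. Its increment is
$$H_t-(A_{t+1}-A_t-k_t)G_t-A_{t+1}(G_{t+1}-G_t).$$
By (11), this increment has spread at most $C\alpha(\epsilon+\rho_t/P)$. Hence $\operatorname{spr}\tilde\delta^t+P\epsilon$ grows by a factor of at most $1+C\eta/P^2$ per step. This proves the bound on $\rho_t$.

Finally, integrate the gradient of $F$ along the segment between two inputs $Z,Z'$. Replacing $\delta^t$ by its mean changes $G$ by at most $C\rho_t$ in $\|\cdot\|$, and $\|Z-Z'\|\le2K/P$. The difference between the two predictions therefore changes by at most $C\rho_t/P$. ∎
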